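# Tangled Lariats: The Complexity of Nonconvex Variational Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a sequence can be smoothed exactly under a folded concave penalty on its successive differences. For piecewise quadratic penalties we obtain a dichotomy. Penalized least squares is solvable in polynomial time if the penalty is piecewise linear. For every other such penalty, including MCP and SCAD, it is NP-hard, even with unit weights and a sorted input. With sample weights, hardness extends to the $\ell_p$ and logarithmic penalties.

We also bound the size of the messages of dynamic programming on trees. For truncated total variation they have polynomially many pieces, which answers a question left open by Kolmogorov, Pock and Rolínek. For general piecewise linear concave penalties, the worst-case number of pieces on inputs of size $N$ is $N^{\Theta(\log N)}$.

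## 1 Sub-Introduction

Consider two ways of reducing the bias of the fused lasso. Each receives a sequence $y_1,\dots,y_n$ and solves

$$
\begin{array}{ll}
\text{(Truncated TV)} & \displaystyle\min_{x}\ \tfrac12\|x-y\|^2+\lambda\sum_{i}\min\{|x_{i+1}-x_i|,\tfrac12\},\\[2mm]
\text{(Fused MCP)} & \displaystyle\min_{x}\ \tfrac12\|x-y\|^2+\lambda\sum_{i}\int_0^{|x_{i+1}-x_i|}[1-u]_+\,du .
\end{array}
$$

The two penalties have the same slope at the origin and the same plateau. The second merely rounds the corner of the first. Nevertheless, the first problem is tractable and the second is NP-hard. Both have the form

$$
\min_x\ F(x)=\frac12\sum_{i=1}^n w_i(x_i-y_i)^2+\lambda\sum_{i=1}^{n-1}\rho(x_{i+1}-x_i), \tag{1}
$$

with $w_i,\lambda>0$. The penalty $\rho$ is *folded concave*: it is even, vanishes at zero, and is concave and non-decreasing on $[0,\infty)$. Such a function is subadditive. We regard $\rho$ as fixed and the data as rational numbers written in binary. Our main result classifies the piecewise quadratic penalties.

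**Theorem 1.** *Let $\rho$ be folded concave and piecewise quadratic on $(0,\infty)$, with finitely many pieces and rational coefficients and breakpoints. If $\rho$ is piecewise linear, then (1) can be solved exactly in polynomial time. Otherwise there is a rational $\lambda>0$ for which deciding whether $\min F\le U$ is NP-hard, even when all $w_i=1$ and $y_1\le\dots\le y_n$.*

The second case covers MCP [18] and SCAD [5]. Once weights are allowed, the penalty need not be piecewise quadratic. Call a folded concave $\rho$ *curved* if it is $C^3$ near a rational point $\delta_0>0$ at which $\rho'$ and $\rho''$ are rational and $\rho''<0$. Examples, with rational parameters, are $|\delta|^p$ for $0<p<1$, $\log(1+|\delta|/a)$ and $|\delta|/(a+|\delta|)$.

**Theorem 2.** *Let $\rho$ be curved and $\lambda=1$. Given $w$, an increasing $y$ and a rational tolerance $\epsilon>0$, it is NP-hard to find $x$ with $F(x)\le\min F+\epsilon$.*

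On the tractable side we treat general losses on a rooted tree,

$$
\min_x\ \sum_v h_v(x_v)+\sum_v g_v(x_{\mathrm{pa}(v)}-x_v), \tag{2}
$$

where each $h_v$ is continuous and piecewise quadratic, but not necessarily convex. Let $N$ be the total number of pieces in the description of the $h_v$ and $g_v$. Dynamic programming solves (2) by passing piecewise quadratic messages, and its cost is governed by their size.

**Theorem 3.**

*(a) Suppose that $g_v=\min\{\phi_v,C_v\}$, where $\phi_v:\mathbb R\to\mathbb R$ is convex and piecewise quadratic, and that each piece of each $h_v$ is convex. Then every message has $O(N^{1+\log_25})=O(N^{3.33})$ pieces.*

*(b) Suppose that each $g_v$ is folded concave and piecewise linear. Then every message has $O(N^4)$ pieces on a chain and $N^{O(\log N)}$ pieces on a tree. If the $h_v$ are piecewise linear as well, the bound is $O(N^2)$ on every tree.*

*(c) With convex quadratic losses on a tree, messages can have $N^{\Omega(\log N)}$ pieces under the penalties of (b), and $\Omega(N^2)$ pieces under truncated total variation.*

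Our starting point is the subgradient following of Mo, Shalev-Shwartz and Shártov [14], which generalizes Johnson's fused lasso algorithm [9] to convex $h_v$ and $g_v$. It represents a message by its curve of admissible primal-dual pairs and updates that curve by two shears. We use the shears to bound the convex parts of a nonconvex message, and also to design sequences on which different compositions of shears interfere.

The closest earlier work is that of Kolmogorov, Pock and Rolínek [10]. They solve (2) in quadratic time for piecewise linear losses and total variation. For the truncated penalty they obtain only an exponential bound and state that they have no polynomial one. They also note that messages might grow exponentially with piecewise quadratic losses or concave piecewise linear penalties. Kuric, Ahmetspahic and Pock [11] extend the algorithm to piecewise quadratic terms, again with an exponential bound. Stokell, Shah and Tibshirani [17] compute their SCOPE estimator by an exact dynamic program for fused MCP on sorted data, and leave its running time unbounded. Theorem 1 implies that no algorithm for their problem is polynomial unless P = NP.

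Several other nonconvex problems on trees were recently shown to be tractable. Li and Han [12] treat the Potts penalty, with a near-quadratic bound for quadratic losses. There an edge is either fused or cut, whereas in Theorem 3 it may also stretch. Bhathena et al. [1] treat quadratics with indicators, and Del Pia and Khajavirad [4] treat box-constrained quadratics. The observation that a convex coupling visits the arcs of a message monotonically appears in [1], and we use it in Section 3.1.

Regression with concave penalties is known to be NP-hard when the design matrix is part of the input [3, 8]. From Chen et al. [3] we borrow the use of strict subadditivity to force a binary choice. Their reduction encodes the instance in the design and applies equally to the two penalties displayed above. In Theorem 1 the design is fixed and only $y$ carries the instance.

## 2 Abstract Subgradient Following Without Convexity

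We let the variables of (2) range over a compact interval $\Omega$ and give the root a dummy edge with zero penalty. Write $(f\,\square\,g)(x)=\min_{z\in\Omega}\{f(z)+g(x-z)\}$. The messages $f_v$ are defined by

$$
\hat f_v=h_v+\sum_{u:\,\mathrm{pa}(u)=v}f_u,\qquad f_v=\hat f_v\,\square\,g_v. \tag{3}
$$

Each $f_v$ is the lower envelope of $O(1)$ quadratic arcs for every pair consisting of a piece of $\hat f_v$ and a piece of $g_v$. The forward and backward passes therefore take a number of operations polynomial in $N$ and in the size of the largest message, counting arithmetic, comparisons and square roots.

Our bounds do not depend on $\Omega$. They carry over to $\Omega=\mathbb R$ whenever the minima in (3) are attained. Indeed, minimizers can then be chosen piecewise affine in $x$, so on any bounded window the messages agree with those of a large compact $\Omega$.

For a convex piecewise quadratic $f$, the set $S(f)=\{(x,\alpha):\alpha\in\partial f(x)\}$ is a monotone polygonal curve. The two steps of subgradient following [14] are

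$$
\begin{aligned}
S(f+h)&=\{(x,\alpha+\alpha'):(x,\alpha)\in S(f),\ (x,\alpha')\in S(h)\},\\
S(f\,\square\,g)&=\{(x+x',\alpha):(x,\alpha)\in S(f),\ (x',\alpha)\in S(g)\}.
\end{aligned} \tag{4}
$$

A corner of $S(f+h)$ lies over an abscissa at which a summand has a corner. Two corners lie over the same abscissa only if a summand has a bounded vertical segment there, and hence two corners. The number of corners is thus subadditive under the first step and, by symmetry, under the second. Restriction to an interval adds at most two corners. Consequently, *the messages of a convex instance have $O(N)$ pieces.*

Without convexity, the same shears still describe how a small variation $(\xi,\alpha)$ of a stationary sequence propagates. A jump lying on a linear piece of the penalty fixes the dual variable, so no variation crosses it. In contrast, a loss of weight $W$ followed by a jump at which $\rho''=-1$ acts by $\alpha\mapsto\alpha+W\xi$ and then $\xi\mapsto\xi-\alpha$. Along a run of such jumps,

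$$
\xi_{i-1}+(W-2)\,\xi_i+\xi_{i+1}=0. \tag{5}
$$

Distant parts of the sequence therefore remain coupled. Section 3 exploits the first behavior, and Sections 4 and 5 exploit the second.

## 3 Derived Algorithms

In this section we prove parts (a) and (b) of Theorem 3 and the tractable half of Theorem 1. Part (c) is proved in Appendix A.

### 3.1 Revisiting Truncated Total Variation

Let $g_v=\min\{\phi_v,C_v\}$. Then $f_v=\min\{\hat f_v\,\square\,\phi_v,\ L_v\}$ for a constant $L_v$. We prove the bound for *arbitrary* constants $L_v$, which permits an induction.

Write each $h_v$ as the minimum of its $n_v$ pieces, each set to $+\infty$ outside its closed interval. A *branch* of a message is obtained by resolving each of these minima, and each truncation, in favor of one argument. A message is the pointwise minimum of its branches. Each branch is convex, and by Section 2 it has $O(N)$ pieces.

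Let $b(f)$ be the least number of cuts that divide $\Omega$ into intervals on each of which $f$ agrees with a branch. Intervals may be open, closed, half-open or single points. Define the *load* of a subtree as the sum of $n_u$ over its vertices. It suffices to show that if the subtree of $v$ has load $P$, then

$$
b(f_v)\le 2P^{\theta},\qquad \theta=\log_25. \tag{6}
$$

Let $c$ be the deepest vertex in this subtree whose own subtree has load greater than $P/2$. We follow two functions along the path from $c$ to $v$. They start as $G=\hat f_c\,\square\,\phi_c$ and $E=L_c$. At each later vertex $u$ we perform three operations:

1. Add $h_u$ and the messages of the off-path children of $u$ to both $G$ and $E$.
2. Replace $G$ and $E$ by $G\,\square\,\phi_u$ and $E\,\square\,\phi_u$.
3. Replace $E$ by $\min\{E,L_u\}$.

The first two operations distribute over minima, so at the end $f_v=\min\{G,E\}$. We maintain a partition of $\Omega$ with the following invariant: *on each interval $G$ agrees with one of its branches, and the set $\{G\le E\}$ meets that interval in an interval, possibly empty.*

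Branches are convex, so their sublevel sets are intervals. Hence the third operation preserves the invariant. The first operation leaves $\{G\le E\}$ unchanged, and we refine the partition by the cuts of the added functions.

For the second operation, put $\phi=\phi_u$. Convexity gives

$$
\phi(x-z')+\phi(x'-z)\le\phi(x-z)+\phi(x'-z')\qquad(x<x',\ z'<z). \tag{7}
$$

It follows that the smallest minimizer $z(x)$ of $G(z)+\phi(x-z)$ is non-decreasing in $x$. We pull the partition back through $z(\cdot)$, which does not increase the number of intervals. If $G$ agrees with a branch $f$ at $z(x)$, then $G\,\square\,\phi=f\,\square\,\phi$ at $x$, because $f\ge G$ everywhere. This proves the first half of the invariant.

For the second half, let $x<x'<x''$ lie in one new interval, and suppose that $G\,\square\,\phi\le E\,\square\,\phi$ at $x$ and $x''$. Put $z=z(x)$ and $z''=z(x'')$. Since

$$
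G(z)+\phi(x-z)\le(E\,\square\,\phi)(x)\le E(z)+\phi(x-z),
$$

we have $G\le E$ at $z$, and likewise at $z''$. The invariant extends this inequality to $[z,z'']$. Thus $(G\,\square\,\phi)(x')\le E(z')+\phi(x'-z')$ for every $z'\in[z,z'']$. For $z'<z$, inequality (7) gives

$$
G(z)+\phi(x'-z)\le(G\,\square\,\phi)(x)-\phi(x-z')+\phi(x'-z')\le E(z')+\phi(x'-z').
$$

The case $z'>z''$ is symmetric. Hence $G\,\square\,\phi\le E\,\square\,\phi$ at $x'$, as required.

The initial partition is the pull-back of the common refinement for $h_c$ and the messages entering $c$. It satisfies the invariant because $E$ is constant. The final partition therefore has at most

$$
K=1+\sum_{u\text{ on the path}}(n_u-1)+\sum_{w\text{ hanging off the path}}b(f_w)
$$

intervals. So $\{G\le E\}$ is a union of at most $K$ intervals on each of which $f_v$ agrees with a branch, and $b(f_v)\le b(E)+2K$.

Let $P'<P/2$ be the load outside the subtree of $c$, and let $P_j\le P/2$ be the loads of the subtrees of its children. If $c=v$, then $E$ is constant. Otherwise $E$ is the message of the instance in which the subtree of $c$ is deleted and $L_c$ is added to the loss of its parent. By induction, $b(E)\le2P'^{\,\theta}$. Induction and superadditivity of $P\mapsto P^\theta$ also give $K\le n_c+2\sum_jP_j^\theta+2P'^{\,\theta}$. For $P\ge2$ we obtain

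$$
b(f_v)\le6P'^{\,\theta}+2n_c+4\sum_jP_j^\theta\le(P/2)^{\theta-1}\big(6P'+4(P-P')\big)\le10(P/2)^\theta=2P^\theta.
$$

For $P=1$ we have $b(f_v)\le2$ directly. This proves (6). In summary, every message consists of $O(N^\theta)$ convex arcs with $O(N)$ pieces each, which is Theorem 3(a).

### 3.2 Piecewise Linear Penalties

Now let the penalties be folded concave and piecewise linear. Consider a path $x_0,x_1,\dots,x_m$, where $x_0=x$ is the argument of the message. Let $\Lambda$ consist of the breakpoints of the losses and the endpoints of $\Omega$, and suppose that it divides $\Omega$ into $P$ cells. Let $k$ be the total number of linear pieces of the penalties, counting the two signs separately. We show that the message has $O(Pk^3)$ pieces.

A *block* is a maximal run of equal values. Choose a minimizer with the fewest blocks and, subject to that, the most blocks with values in $\Lambda$. Take a block that does not contain $x_0$ and whose value $z$ is outside $\Lambda$.

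Replace the penalties on its one or two boundary edges by linear pieces that are active there. By concavity, these linear functions majorize the penalties as long as the differences keep their signs or vanish. Hence $z$ is a local minimizer of a quadratic determined by its cell and by those pieces, which also identify the block.

If this quadratic were constant, we could slide the block without increasing the cost until it met $\Lambda$ or the value of a neighbor. That contradicts the choice of minimizer. So $z$ is the vertex of the quadratic. All blocks not containing $x_0$ therefore take values in a set $Z\supseteq\Lambda$ of $O(Pk^2)$ points, which does not depend on $x$.

Between consecutive points of $Z$, the message is the minimum of the following candidates. One fuses the entire path. Each of the others specifies the first jump, a linear piece of its penalty with the appropriate sign, and a landing point in $Z$, followed by an optimal continuation. Candidates using the same linear piece differ by a constant. The message is thus an envelope of at most $k+1$ quadratics, which has at most $2k+1$ pieces [15]. This gives $O(Pk^3)$ pieces in total, and $O(N^4)$ on a chain.

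For problem (1) we may take $\Omega=[\min y_i,\max y_i]$, since clipping does not increase $F$. Place the dummy variable $x_0$ at an endpoint. Some minimizer then lies in $Z^n$, where $Z$ is an explicit set of $O(n^2)$ rationals of polynomial length. The Viterbi algorithm finds it in polynomial time. This proves the first half of Theorem 1.

On a tree we use a heavy path decomposition [16] and absorb the messages of light children into the losses along each heavy path. Each level of light edges multiplies the bound by $O(N^4)$. There are at most $\log_2N$ such levels, so every message has $N^{O(\log N)}$ pieces.

Finally, suppose that the losses are piecewise linear, and let $\Lambda$ contain the breakpoints of all losses in the tree. Assume inductively that $\hat f_v$ is concave on each cell. The minimum in (3) is then attained in $\Lambda\cup\{x\}$. On each cell, $f_v$ is therefore the minimum of $\hat f_v$ and one line per piece of $g_v$, so it is again concave. Taking the minimum of a concave piecewise linear function with a line adds at most one piece. Each of the $O(N)$ cells thus contains $O(N)$ pieces. This completes Theorem 3(b).

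## 4 Curved Variational Penalties

We next prove Theorem 2 by a reduction from the NP-complete problem Partition [6]: given integers $a_1,\dots,a_K$, decide whether $\sum_ka_k\sigma_k=0$ for some $\sigma\in\{\pm1\}^K$.

Rescaling $x$ and $\rho$ by rational factors changes only the multiplier $\lambda$, or equivalently the scale of the weights. We may therefore assume that $\delta_0=1$ and $\rho''(1)=-1$. Fix $\omega\in(0,\frac14)$ such that $\rho$ is $C^3$ with $\rho''<0$ on a neighborhood of $J=[1-2\omega,1+2\omega]$. Constants in this section depend only on $\rho$.

We need two elementary facts. First, there is a $C_0$ such that

$$
\rho(d)\ge\rho(\delta)+\rho'(\delta)(d-\delta)-C_0(d-\delta)^2\qquad(|\delta-1|\le\omega,\ d\in\mathbb R). \tag{8}
$$

This follows from Taylor's theorem when $|d-\delta|\le\omega$, and from $\rho\ge0$ otherwise.

Second, let $\Delta(a,z,b)=\rho(z-a)+\rho(b-z)-\rho(b-a)$, which is non-negative. There is a $c_0>0$ such that

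$$
\Delta(a,z,b)\ge c_0\min\{\mathrm{dist}(z,\{a,b\}),1\}\qquad(b-a\in J). \tag{9}
$$

Indeed, on $[a,b]$ the function $\Delta$ is concave in $z$ and vanishes at the endpoints. Its value at the midpoint is positive because $\rho$ is not linear on $[0,b-a]$, and it is uniformly positive by compactness of $J$. At distance $d$ outside $[a,b]$ we have $\Delta\ge\rho(d)\ge\rho(1)\min\{d,1\}$.

### 4.1 A Staircase with Beads

Our sequence alternates heavy *anchors* and light *beads*, in the order $X_0,z_1,X_1,\dots,z_m,X_m$. The anchors have rest positions $\bar X_i$, whose steps $\delta_j=\bar X_j-\bar X_{j-1}$ satisfy $|\delta_j-1|\le\omega$ and $\rho''(\delta_j)=-1$. We write $\xi=X-\bar X$.

Fix a rational $r\in(0,\frac1{10}]$ with $\frac1{2r}\ge4C_0+1$, and put

$$
q=-r,\qquad t=r+1/r.
$$

Let $H$ be the tridiagonal matrix indexed by $0,\dots,m$ with off-diagonal entries $1$ and diagonal $(1/r,t,\dots,t,1/r)$. Direct multiplication shows that

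$$
(H^{-1})_{ij}=\frac r{1-r^2}\,q^{|i-j|}. \tag{10}
$$

Set $W_i=H_{ii}+2$ at interior anchors and $W_i=H_{ii}+1$ at the two ends. For these weights, the solutions of (5) are spanned by $q^i$ and $q^{-i}$. Define

$$
B(X)=\frac12\sum_iW_i(X_i-Y_i)^2+\sum_j\rho(X_j-X_{j-1})+\text{const},
$$

choosing $Y$ and the constant so that $B$ and its gradient vanish at $\bar X$. The Hessian of $B$ at $\bar X$ is $H$. By (8), $B(X)\ge\|\xi\|^2$ everywhere.

Give bead $j$ a small *mass* $\mu_j>0$ and let $\ell_j(z)=\mu_j\big(z-\frac12(\bar X_{j-1}+\bar X_j)\big)^2$. The objective is

$$
\mathcal E(X,z)=B(X)+\sum_j\Delta(X_{j-1},z_j,X_j)+\sum_j\big[2\ell_j(z_j)-\ell_j(X_{j-1})-\ell_j(X_j)\big]. \tag{11}
$$

The terms $\rho(X_j-X_{j-1})$ cancel. For small masses, $\mathcal E$ is therefore an instance of (1) with $\lambda=1$, up to an additive constant.

The target of a bead is the midpoint of its step. When all steps equal $1$, we have $Y_i=\bar X_i$ in the interior, $Y_0\le\bar X_0$ and $Y_m\ge\bar X_m$. The targets of (11) are thus strictly increasing whenever the masses are small and the steps are close to $1$.

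A *state* $s\in\{\pm1\}^m$ attaches each bead to an anchor: $z_j=X_j$ if $s_j=1$, and $z_j=X_{j-1}$ if $s_j=-1$. Since

$$
\ell_j(X_j)-\ell_j(X_{j-1})=\mu_j\big[\delta_j(\xi_{j-1}+\xi_j)+\xi_j^2-\xi_{j-1}^2\big],
$$

the restriction of $\mathcal E$ to state $s$ is

$$
\begin{gathered}
\mathcal E_s(X)=B(X)+f_s^\top\xi+\tfrac12\xi^\top D_s\xi,\\
f_s=\sum_js_j\mu_j\delta_j(e_{j-1}+e_j),\qquad D_s=2\sum_js_j\mu_j\big(e_je_j^\top-e_{j-1}e_{j-1}^\top\big).
\end{gathered} \tag{12}
$$

We first show that only these restrictions matter. Given a point $(X,z)$, let $s$ record the nearer anchor of each bead and let $d_j$ be the distance to it. There is a $c_1>0$ such that

$$
\|\mu\|_1\le c_1\ \text{ and }\ \mathcal E(X,z)\le c_1\quad\Longrightarrow\quad\mathcal E(X,z)\ge\mathcal E_s(X)+\frac{c_0}2\sum_jd_j. \tag{13}
$$

To see this, write $\Delta_j$ for the terms of the first sum in (11) and note that

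$$
\mathcal E\ge\|\xi\|^2+\sum_j\Delta_j-4\|\mu\|_1(1+\|\xi\|^2).
$$

For small $c_1$ this forces $\|\xi\|\le\omega/2$ and $\Delta_j<c_0$. By (9), $d_j<1$ and $\Delta_j\ge c_0d_j$. Moving bead $j$ to its nearer anchor removes $\Delta_j$ and changes $2\ell_j$ by at most $8\mu_jd_j\le c_0d_j/2$. This proves (13). As $\mathcal E_s(\bar X)=0$, it follows that $\min\mathcal E=\min_s\min\mathcal E_s$.

We next evaluate a state. Both $\|f_s\|$ and $\|D_s\|$ are at most $2\|\mu\|_1$. Hence the minimizers of $\mathcal E_s$ and of $\frac12\xi^\top H\xi+f_s^\top\xi$ lie in a ball $\|\xi\|=O(\|\mu\|_1)$. On that ball the two functions differ by $O(\|\mu\|_1^3)$, so

$$
\min\mathcal E_s=-\tfrac12f_s^\top H^{-1}f_s+O(\|\mu\|_1^3). \tag{14}
$$

By (10), $(e_{i-1}+e_i)^\top H^{-1}(e_{j-1}+e_j)$ equals $\frac{2r}{1+r}$ for $i=j$ and $-\frac{1-r}{1+r}q^{j-i}$ for $i<j$. For unit steps we obtain

$$
-\tfrac12f_s^\top H^{-1}f_s=-\frac r{1+r}\|\mu\|^2+\frac{1-r}{1+r}\,Q_\mu(s),\qquad Q_\mu(s)=\sum_{i<j}s_is_j\mu_i\mu_j\,q^{j-i}. \tag{15}
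$$

### 4.2 Encoding Partition

The interactions in $Q_\mu$ decay exponentially with distance, whereas Partition needs every pair to interact on the same scale. We first arrange the beads in groups whose interactions cancel exactly, and then perturb the cancellation.

Append a zero to $a$ if necessary so that $K$ is odd, and put $m=3K$. Let $I_k=\{3k-2,3k-1,3k\}$. Define $\mu^0$ to be $M_k\cdot(1,t,1)$ on $I_k$, where $M_k\ge1$. Call a triple *pure* in state $s$ if its three signs have a common value $\sigma_k$. Call a state pure if all its triples are.

The terms of $Q_{\mu^0}$ within a triple with signs $s,s',s''$ sum to

$$
M_k^2\big[-(1+r^2)(ss'+s's'')+r^2ss''\big].
$$

An impure triple thus pays at least $2M_k^2$ more than a pure one. The terms between triples $k<l$ factor as

$$
\Big(\sum_{i\in I_k}s_i\mu_iq^{-i}\Big)\Big(\sum_{j\in I_l}s_j\mu_jq^{j}\Big). \tag{16}
$$

For $\mu=\mu^0$ this vanishes if either triple is pure, because $q+t+1/q=0$. Otherwise its absolute value is at most

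$$
4t^2r^{3(l-k)}M_kM_l\le\tfrac52\,r^{3(l-k)-2}(M_k^2+M_l^2).
$$

Since $r\le\frac1{10}$, these terms total at most the sum of $M_k^2$ over the impure triples. So all pure states have the same value of $Q_{\mu^0}$, and every other state exceeds that value by at least $1$.

Let $j_0=(m+1)/2$. Define $\nu$ to vanish on the middle bead of each triple and to satisfy

$$
\sum_{j\in I_k}\nu_jq^{\,j-j_0}=\sum_{j\in I_k}\nu_jq^{\,j_0-j}=a_k. \tag{17}
$$

Each of these $2\times2$ systems has determinant $\pm(q^2-q^{-2})\ne0$. Hence $\nu$ is unique and has polynomial bit length.

Set $\mu=\mu^0+\varepsilon\nu$. For sufficiently small $\varepsilon\in(0,1]$, the masses are positive and every impure state still exceeds every pure state by at least $\frac12$. For bounded $M_k$, the same $\varepsilon$ of polynomial bit length works throughout. On pure states, (16) and (17) give the exact identity

$$
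Q_\mu(s)=\text{const}+\varepsilon^2\sum_{k<l}a_ka_l\sigma_k\sigma_l=\text{const}'+\frac{\varepsilon^2}2\Big(\sum_ka_k\sigma_k\Big)^2. \tag{18}
$$

To finish, take all $M_k=1$, unit steps, and masses $\tau\mu$. Choose $\tau>0$ of polynomial bit length so small that the targets are increasing, the error in (14) is at most $\epsilon=\tau^2\varepsilon^2/100$, and $\epsilon,\|\tau\mu\|_1\le c_1$. All weights and targets are rational because $\rho'(1)$ is.

Given an $\epsilon$-optimal point, attach each bead to its nearer anchor. By (13)–(15), the resulting state satisfies $Q_\mu(s)<\min Q_\mu+\varepsilon^2/2$. It is therefore pure, and by (18) it minimizes the integer $(\sum_ka_k\sigma_k)^2$. This decides Partition and proves Theorem 2.

## 5 Unweighted Variationally Penalized Regression

The masses in Section 4 are exponentially small because the matrix $D_s$, which depends on the state, must be negligible. To obtain unit weights we cancel its effect exactly instead. We construct a sequence of constant length with two global minimizers, along which different sequences of shears compose to the same map. We call it a *switch*.

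From now on $\rho$ is as in Theorem 1 and is not piecewise linear. It is then curved, and we may take $J$ inside a single quadratic piece. In particular, $B(X)=\frac12\xi^\top H\xi$ near $\bar X$.

### 5.1 Constructing a Switch

Apply Section 4.2 to $a=(1,2,1)$ with $M=(1,T,1)$, so that $m=9$. The masses are palindromic, meaning $\mu_j=\mu_{10-j}$. By (18), the only minimizers of $Q_\mu$ are $\pm s^\circ$, where

$$
s^\circ=(+,+,+,-,-,-,+,+,+).
$$

Let $p(z)=\sum_js^\circ_j\mu_jz^{j-5}$, so that $p(z)=p(1/z)$. By (17), $p(q)=\varepsilon(1-2+1)=0$. Moreover,

$$
p(q^2)=(r^2+t+r^{-2})(r^6+r^{-6}-T)+O(\varepsilon),
$$

where the last term does not depend on $T$. We can therefore fix a small rational $\varepsilon$ and a rational $T=r^6+r^{-6}+O(\varepsilon)$ such that

$$
p(q^{\pm1})=p(q^{\pm2})=0. \tag{19}
$$

Call the resulting masses $\mu^\circ$.

The switch is the objective (11) with masses $\tau\mu^\circ+O(\tau^2)$ and steps $1+O(\tau)$, where $\tau$ is a small rational constant. We specify the two corrections below. Both are palindromic, and we center the staircase so that $\bar X_{9-i}=-\bar X_i$. The objective is then invariant under the *mirror* that reverses the sequence and negates its values. The mirror exchanges the states $s^\circ$ and $-s^\circ$.

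**Matching the curvatures.** Begin with masses $\tau\mu^\circ$ and put $D=D_{s^\circ}$. The two states have Hessians $H+D$ and $H-D$. Let $\Sigma(D)$ be the Schur complement of $H+D$ on the end anchors $\{0,9\}$. By the mirror symmetry, $\Sigma(-D)$ is $\Sigma(D)$ with its diagonal entries exchanged.

The derivative of $\Sigma$ at $0$ in direction $D$ is the quadratic form $(\xi_0,\xi_9)\mapsto\sum_iD_{ii}\xi_i^2$, where $\xi$ solves (5) at the interior anchors. Here $\xi_i^2$ is a combination of $q^{2i}$, $1$ and $q^{-2i}$. By (12),

$$
\sum_iD_{ii}z^i=2\tau(z-1)z^4p(z),
$$

which vanishes at $q^2$, $1$ and $q^{-2}$. The derivative is therefore zero, and

$$
\beta=\Sigma(D)_{00}-\Sigma(D)_{99}=O(\tau^2).
$$

Add $s_j^\circ\beta/4$ to the mass of each bead $j$. This lowers $D_{00}$ by $\beta/2$, raises $D_{99}$ by $\beta/2$, and leaves the other entries unchanged. The two states now have exactly the same Schur complement, which we call $\Sigma$. It is positive definite. Its off-diagonal entry is nonzero, being $\pm1$ divided by the determinant of the interior block.

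**Matching the endpoints.** The minimizer in state $s^\circ$ is $\xi=-(H+D)^{-1}f_{s^\circ}$. It agrees with its mirror image at both ends exactly when $\xi_0+\xi_9=0$. Set $\delta_1=\delta_9=1+\vartheta$ and keep the other steps equal to $1$. This changes neither $H$ nor $D$.

The quantity $(\xi_0+\xi_9)/\tau$ is affine in $\vartheta$. By (10), its coefficients are within $O(\tau)$ of those of

$$
-\frac{2r}{1+r}\Big[q^4p(q)+\vartheta\,\mu^\circ_1(1+q^8)\Big].
$$

Since $p(q)=0$, it has a rational root $\vartheta=O(\tau)$. We use this root.

**The two minimizers.** Both corrections change $f_s$ by $O(\tau^2)$. By (14) and (15),

$$
\min\mathcal E_s=\text{const}+\tau^2\,\frac{1-r}{1+r}\,Q_{\mu^\circ}(s)+O(\tau^3).
$$

For small $\tau$, the switch therefore has exactly two global minimizers $x^+,x^-\in\mathbb Q^{19}$, in the states $s^\circ$ and $-s^\circ$. Their values are equal by the mirror symmetry, and they share their end values, say $-L$ and $L$. There is also a $c_2>0$ such that

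$$
\mathcal E(x)-\min\mathcal E\ge c_2\,\mathrm{dist}(x,\{x^+,x^-\})^2\qquad(x\in\mathbb R^{19}). \tag{20}
$$

Near $x^\pm$ this follows from (13) and the positive definiteness of $H\pm D$. Elsewhere it follows from lower semicontinuity and quadratic growth at infinity.

**Controlling the switch.** Let $R_\pm$ be the $19\times2$ matrices that map displacements of the two ends to the optimal displacement of all coordinates, for the quadratic of state $\pm s^\circ$. We claim that $x^+-x^-$ and the two columns of $R_+-R_-$ are linearly independent for small $\tau$.

Consider the beads $j=1,2,3$ and let $\tau\to0$. The entries of $x^+-x^-$ tend to $1$. Applied to the end values of $\xi_i=q^{\pm i}$, the matrix $R_+-R_-$ gives entries tending to $q^{\pm j}(1-q^{\mp1})$. Up to scaling, these three vectors form a Vandermonde matrix with distinct nodes $1,q,1/q$. This proves the claim, and we now fix $\tau$.

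It follows that there is a fixed rational linear map $(b,\gamma)\mapsto\eta(b,\gamma)$, from $\mathbb R^2\times\mathbb R$ to $\mathbb R^{19}$, with

$$
R_+^\top\eta=b,\qquad R_-^\top\eta=-b,\qquad\eta^\top(x^+-x^-)=2\gamma. \tag{21}
$$

Indeed, independence lets us prescribe $(R_+-R_-)^\top\eta$ and $\eta^\top(x^+-x^-)$. The two end entries of $\eta$ affect neither quantity, and we choose them to make $(R_++R_-)^\top\eta=0$.

### 5.2 A Chain of Switches

Given an instance $a_1,\dots,a_K$ of Partition, take $K$ copies of the switch and translate copy $k$ by $2Lk$. Identify the last anchor of each copy with the first anchor of the next, adding their losses. Call the end anchors *ports* and number them $0,\dots,K$. By symmetry, the target of a shared port is its value in the minimizers. The targets thus remain strictly increasing.

Let $F_0$ be the sum of the objectives, shifted to have minimum zero. Since $x^+$ and $x^-$ agree at the ends, the minimizers of $F_0$ are the $2^K$ concatenations $x^\sigma$. We encode the instance in

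$$
F_\eta(x)=F_0(x)+\eta^\top x,\qquad\eta=\sum_k\eta_k,
$$

where $\eta_k=\eta(b_k,\gamma_k)$ is placed on copy $k$. Up to a constant, this only shifts each target $y_i$ by $-\eta_i/w_i$. The order of the targets is preserved when $\|\eta\|$ is below a constant.

We first show that $\min F_\eta$ has an exact expression. Let $x$ be a minimizer, and let $\sigma$ record the nearer of $x^\pm$ in each copy. By (20) and $F_\eta(x)\le F_\eta(x^\sigma)$,

$$
c_2\|x-x^\sigma\|^2\le F_0(x)\le\|\eta\|\,\|x-x^\sigma\|.
$$

If $\|\eta\|$ is below a suitable constant, then (13) applies in every copy and $|\eta_i|<c_0/2$. Every bead is therefore attached, as in $x^\sigma$. With these attachments $F_\eta$ is a positive definite quadratic near $x^\sigma$. Conversely, for every $\sigma$ the minimizer of that quadratic is within $O(\|\eta\|)$ of $x^\sigma$, where the quadratic agrees with $F_\eta$.

Eliminating the interior anchors, and then the ports, gives $\min F_\eta=\min_\sigma V(\sigma)$, where

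$$
V(\sigma)=\text{const}+\sum_k\Big[\sigma_k\gamma_k-\tfrac12\eta_k^\top N_{\sigma_k}\eta_k\Big]-\frac12\Big(\sum_k\sigma_kb_k\Big)^{\!\top}A^{-1}\Big(\sum_k\sigma_kb_k\Big). \tag{22}
$$

Here $N_\pm$ are fixed rational matrices arising from the interior anchors, and $b_k$ is placed on ports $k-1$ and $k$. The matrix $A$ is the sum of copies of $\Sigma$ on consecutive pairs of ports. Because the curvatures were matched, *$A$ does not depend on $\sigma$.*

The matrix $A$ is positive definite and tridiagonal with nonzero off-diagonal entries. The inverse of such a matrix satisfies $(A^{-1})_{ij}=u_iv_j$ for $i\le j$, where $u$ and $v$ are proportional to its last and first columns [13]. The principal minor of $A^{-1}$ on $\{k-1,k\}$ is

$$
u_{k-1}v_k\,(v_{k-1}u_k-u_{k-1}v_k)>0.
$$

The restrictions of $u$ and $v$ to these two ports are thus independent. For a new small parameter $\zeta>0$, we can choose $b_k$ with

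$$
b_k^\top u=\zeta a_k,\qquad b_k^\top v=-\zeta a_k.
$$

Then $b_k^\top A^{-1}b_l=-\zeta^2a_ka_l$ for $k<l$. The last term of (22) becomes a constant plus $\frac{\zeta^2}2(\sum_ka_k\sigma_k)^2$. Also $\|b_k\|\le\zeta\Gamma$ for a computable $\Gamma\ge1$ of polynomial bit length.

The $k$-th bracket in (22) is a constant plus

$$
\sigma_k\big[\gamma_k-\tfrac14\eta_k^\top(N_+-N_-)\eta_k\big].
$$

Set $\gamma_k=\frac14\eta(b_k,0)^\top(N_+-N_-)\,\eta(b_k,0)$, which is $O(\zeta^2\Gamma^2)$. For $\zeta\Gamma\le1$, the coefficient of $\sigma_k$ is then $O(\zeta^3\Gamma^3)$. In summary,

$$
V(\sigma)=V_0+\frac{\zeta^2}2\Big(\sum_ka_k\sigma_k\Big)^2+O(K\zeta^3\Gamma^3),
$$

where the rational $V_0$ is computable in polynomial time. Take $\zeta$ to be a small constant multiple of $1/(K\Gamma^3)$. Then $\|\eta\|$ is as small as required and the error is below $\zeta^2/8$. The Partition instance is solvable exactly when $\min F_\eta\le V_0+\zeta^2/4$.

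It remains to remove the weights. They belong to a fixed finite set of positive rationals. Multiply the objective by a common denominator $\lambda$, so that they become integers. Replace each coordinate of weight $w$ by a run of $w$ coordinates of weight one with the same target.

This replacement does not change the minimum. Given any sequence, set all values in a run equal to the one nearest its target. The loss does not increase, and by subadditivity neither does the penalty. The new instance has length $O(K)$, unit weights, sorted targets, and a multiplier depending only on $\rho$. This completes the proof of Theorem 1.

We close the section with the consequence for SCOPE [17], which applies MCP to the gaps between the order statistics of $x$. For sorted $y$ and equal weights, sorting $x$ does not increase the loss. Nor does it increase the penalty in (1), since the sorted path is a minimum spanning tree for any non-decreasing function of distance. The two problems therefore have the same minimum. The MCP family is closed under positive scaling, so the normalization of the loss is immaterial. Hence *computing SCOPE for a single categorical variable is NP-hard* when its tuning parameters are part of the input, even with one observation per level.

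## 6 Concluding Remarks

We have established the following.

- Among piecewise quadratic folded concave penalties, exact smoothing of a sequence is tractable precisely for the piecewise linear ones, unless P = NP.
- Weighted smoothing is NP-hard for every curved penalty. This includes $\ell_p$ for every rational $0<p<1$, although $p=0$ and $p=1$ are tractable.
- Dynamic programming on trees takes polynomially many operations for truncated total variation and other truncated convex piecewise quadratic penalties.
- For piecewise linear concave penalties on trees, the worst-case message size is $N^{\Theta(\log N)}$.

Several questions remain. Our reductions use inputs and tolerances with polynomially many bits. This cannot be avoided for Lipschitz penalties, where the Viterbi algorithm on a grid attains additive error $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and the magnitude of the data. Theorem 1 exhibits a hard multiplier for each penalty but does not classify all multipliers. The fused MCP problem of Section 1 is convex for $\lambda\le\frac14$, and we do not know whether it is hard for every larger $\lambda$. On trees, the exponent for truncated total variation lies between $2$ and $3.33$. Finally, the quasi-polynomial lower bound concerns explicit messages and leaves room for a polynomial algorithm of a different kind.

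## A Lower Bounds on Message Size

We prove Theorem 3(c) with a recursion that doubles the tree and multiplies the number of pieces by a prescribed factor. The resulting growth rate is familiar from parametric optimization [2, 7]. We work on $\mathbb R$. By Section 2, a sufficiently large compact interval gives the same messages on any bounded window.

Let $\Pi_p(x)=\mathrm{dist}(x,p\mathbb Z)^2$. For an integer $m\ge1$, define the folded concave piecewise linear penalty

$$
g(\delta)=\min_{a\in\{0,\frac2m,\frac4m,\dots,2\}}\Big\{a|\delta|+\tfrac12(2-a)^2\Big\}.
$$

We first compute $G(x)=\min_z\{z^2+g(x-z)\}$. This function is even and non-decreasing in $|x|$, and a minimizer lies between $0$ and $x$. The slope $a$ contributes $x^2+\frac12(2-a)^2$ when $0\le x\le a/2$. When $x\ge a/2$, it contributes

$$
2-(2-x)^2+\big(x-2+\tfrac a2\big)^2.
$$

For $a/2\le x\le1$, the last expression is at least $x^2+2(1-x)^2$. Hence

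$$
G(x)=\begin{cases}x^2&0\le x\le1,\\ 2-(2-x)^2+\Pi_{1/m}(x)&1\le x\le2,\end{cases}
$$

and consequently

$$
G(x)+G(2-x)=2+\Pi_{1/m}(x)\qquad(0\le x\le2). \tag{23}
$$

Say that a tree has *width* $\ell$ if, up to an additive constant, the function $\hat f$ at its root satisfies $\hat f\ge\Pi_4$ everywhere, with equality on an interval of length $\ell$ whose endpoints are even integers. A single vertex with loss $x^2$ has width $4$.

Given a tree of width $\ell\ge4$, we have

$$
(\hat f\,\square\,g)(x)\ge G(\mathrm{dist}(x,4\mathbb Z)).
$$

Equality holds on the same interval, because a minimizer for the right side lies between $x$ and a nearest multiple of $4$ in that interval.

Attach this tree and a copy translated by $2$ to a new root with zero loss, using $g$ on both edges. By (23), the function at the new root is at least $2+\Pi_{1/m}$, with equality on an interval of length $\ell-2$ with even endpoints. Rescale the variables by $4m$ and the objective by $(4m)^2$. The new tree has width $4m(\ell-2)$, and its size is twice the old size plus $O(m)$.

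After $d$ rounds the size is $N=O(2^dm)$. A tree of width $\ell$ has at least $\ell/4$ pieces at its root, so one of the two incoming messages has at least $\ell/8$ pieces.

For $m=1$, the penalty is the truncated total variation $\min\{2|\delta|,2\}$, and the width is $(4^{d+1}+8)/3=\Omega(N^2)$. For $m=2^d$, the size is $O(4^d)$ and the width is at least $(2m)^d\ge2^{d^2}=N^{\Omega(\log N)}$. This proves Theorem 3(c).
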